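\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Err}{\mathsf{Err}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Projected Stochastic Gates in high dimensions:\\ global convergence and optimal support recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear model with $N$ observations, $D$ features, Gaussian noise of variance $\sigma^2$ and a $K$-sparse coefficient vector. The existing guarantees for stochastic gates (STG) require $D/N\to0$ and concern a global minimizer of a non-convex risk. We prove guarantees for the iterates of the Projected-STG algorithm, run with exact expectations from its usual initialization, and we allow $D\gg N$. After polynomially many epochs the iterates are consistent for every gate variance. If the gate variance is logarithmically large, they attain the minimax rate. They also recover the support and approach the global optimum once $N\gtrsim K\log(eD/K)+\sigma^2\log(eD)/\beta_{\min}^2$, for sub-Gaussian designs with well-conditioned covariance. For standard Gaussian designs, one warm start gives the sharp constant in the recovery threshold.

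\medskip\noindent\textbf{Keywords:} Support recovery, stochastic gates, high-dimensional regression, non-convex optimization, global convergence, minimax rate
\end{abstract}

\section{Introduction}
Can gradient descent on random gates find the relevant variables of a noisy linear model that has far more variables than observations? A gate is a random multiplier in $[0,1]$ attached to a coefficient. Penalizing the expected number of non-zero gates turns subset selection into a smooth problem \cite{LWK,YLNK}. That problem is non-convex, so good properties of its optimum do not by themselves say anything about what an algorithm returns.

The closest earlier work is by Jana, Li, Yamada and Lindenbaum \cite{JLYL}. They introduced Projected-STG, which alternates an exact update of the coefficients with a gradient step on the Gaussian gates of \cite{YLNK}. Their main theorem says that a global minimizer of the STG risk is consistent if $D/N\to0$ and $K\lambda\to0$, where $\lambda$ is the penalty level. They deduce that its $K$ largest entries give the support when the non-zero coefficients are of constant size. They leave the high-dimensional case open and do not analyze the iterates. For Bernoulli gates, \cite{YHYQZ} proves equivalence with the $\ell_0$ penalty and studies gradients averaged over the data, and \cite{BP} obtains exact gradients and convergence to local optima. For the related Hadamard parameterization, \cite{VKR,ZYH} prove optimal rates using a small initialization and early stopping. They assume a restricted isometry constant of order $K^{-1/2}$, which costs $N\gtrsim K^2$ random measurements. With a sample size linear in $K$, gradient flow from a small initialization is known to approximate basis pursuit \cite{CMR}.

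We replace the theorem of \cite{JLYL} by finite-sample statements about every sufficiently late iterate. The design may have $D\gg N$ and any bounded sparse condition number. No small initialization, early stopping or sparsity constraint is needed. Write $\tau^2$ for the gate variance.
\begin{itemize}
\item For every $\tau$ the iterates are consistent if $K\lambda\to0$ and either $D/N\to0$ or $\lambda\gg\log(eD)/N$. If $\tau^2$ is logarithmically large, the squared error is $O(\sigma^2K\log(eD/K)/N)$, which is the minimax rate \cite{RWY}.
\item For such $\tau$, coefficients of size $C\sigma\sqrt{\log(eD)/N}$ suffice for exact recovery. The gates select the support without being told $K$, and the iterates converge to the oracle least squares estimator. For fixed $\tau$ the same holds with a sub-polynomial inflation of $\lambda$, and we show that this inflation is necessary.
\item For standard Gaussian designs with $K\log(eD/K)=o(N)$, one warm start lowers the required size to $(1+\varepsilon)\sigma(\sqrt{2\log D}+\sqrt{2\log K})/\sqrt N$. This matches the exact recovery boundary found, for Hamming loss, in \cite{JJ,BNST}.
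\end{itemize}
Guarantees of this strength are known for global $\ell_0$ minimizers \cite{ZZ} and for specially designed algorithms \cite{Z10,NT,RTZ}. The new point is that descent on the gates reaches them. To our knowledge this is the first such result for a method based on random gates. We do not treat Monte Carlo approximations of the expectations or Adam step sizes, and we do not optimize the polynomial running time.

Section~\ref{sec:setting} states the assumptions. Section~\ref{sec:alg} derives an equation of motion for the gates and shows that few of them open. Section~\ref{sec:theory} proves the statistical guarantees, first for fixed and then for random designs.

\subsection{Problem Setting}\label{sec:setting}
We observe $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{N\times D}$ and $\epsilon\sim\mathcal N(0,\sigma^2I_N)$. Put $S=\supp\beta^*$, $K=|S|\ge1$ and $\beta_{\min}=\min_{d\in S}|\beta_d^*|$. The columns of $X$ are scaled to have norm $\sqrt N$. Norms without a subscript are Euclidean or spectral, $\odot$ is the coordinatewise product, and $\phi,\Phi$ are the standard normal density and distribution function. The gates are $z_d=\max(0,\min(1,\mu_d+\tau\xi_d))$ with independent standard normal $\xi_d$, and
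\[
\Risk(\theta,\mu)=\frac1N\EE_z\|y-X(\theta\odot z)\|^2+\lambda\sum_{d=1}^D\Phi(\mu_d/\tau).
\]
All gates start at a common value $\mu_0\le1/2$, and we put $p_0=\Phi(\mu_0/\tau)$. The choice in \cite{JLYL} is $\mu_0=1/2$. We use two conditions on the design.
\begin{itemize}
\item[(A1)] $\kappa^{-1}\|x\|^2\le\|Xx\|^2/N\le\kappa\|x\|^2$ whenever $\|x\|_0\le m$.
\item[(A2)] The matrix $I_N+p_0XX^\T/N$ has condition number at most $\chi$.
\end{itemize}
The first is the sparse Riesz condition, and $m\ge D$ is allowed. The second holds for the usual random designs of every shape (Corollary~\ref{cor:random}). It holds for every design, with $\chi=2$, if $p_0\le1/D$.

We assume $\tau\ge\tau_0>0$. Positive constants $c,C,C_1,\dots$ depend only on $\kappa,\chi,\tau_0$, and the unnumbered ones may change from line to line. Fix any number
\[
P\ge 2+D+(\|\beta^*\|^2+\sigma^2)/\lambda+1/p_0 .
\]
With $\gamma$ the learning rate and $R$ the number of epochs, our \emph{standing assumptions} are (A1), (A2) and
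\begin{equation}\label{eq:standing}
m=\lceil C_1(K+\sigma^2/\lambda)\rceil,\qquad h:=\gamma\lambda/\tau^2\le P^{-C_2},\qquad Rh\ge P^{C_2},
\end{equation}
where $C_1$ and $C_2$ are large enough. We always work on the event $\|\epsilon\|^2\le2N\sigma^2$, which has probability at least $1-e^{-N/8}$.

\section{The Projected-STG algorithm and its dynamics}\label{sec:alg}
We study \cite[Algorithm 1]{JLYL} with its expectations computed exactly. They have closed forms in terms of $\phi$ and $\Phi$. The iteration and its output are
\[
\theta^j=\operatorname*{argmin}_\theta\Risk(\theta,\mu^j),\qquad
\mu^{j+1}=\mu^j-\gamma\nabla_\mu\Risk(\theta^j,\mu^j),\qquad
\hat\beta^R=\theta^R\odot z(\mu^R).
\]

In this section and in all proofs, coefficients (including $\beta^*$) are measured in units of $\sqrt\lambda$. Put
\[
A=\frac X{\sqrt N},\quad E=A^\T A-I,\quad b=\frac y{\sqrt{N\lambda}}=A\beta^*+\eta,\quad \zeta=A^\T\eta,\quad n=K+\frac{2\sigma^2}\lambda .
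\]
Then $K+\|\eta\|^2\le n$ and $\|b\|^2\le CP$. For a gate with $\nu=\mu/\tau$, let
\[
q=\EE z,\qquad Q=\EE z^2,\qquad \rho(\nu)=q^2/Q\in(0,1),\qquad p=\Phi(\nu).
\]
A subscript $d$ means evaluation at $\nu_d$. As is well known for multiplicative noise (see for example \cite{BP}), the risk is a ridge criterion in $\beta=\theta\odot q$:
\begin{equation}\label{eq:ridge}
\Risk/\lambda=\|b-A\beta\|^2+\sum_d(\rho_d^{-1}-1)\beta_d^2+\sum_dp_d .
\end{equation}
In particular $\theta^j$ is unique even when $D>N$. Let $G(\nu)$ be the minimum over $\beta$ of the first two terms, and let $F=G+\sum_dp_d$. At the minimizer put $r=b-A\beta$, $g=A^\T r$ and $t=\beta+g$. Then $G\ge\|r\|^2$, and the normal equations give
\begin{equation}\label{eq:normal}
\beta_d=\rho_dt_d,\qquad g_d=(1-\rho_d)t_d,\qquad (I+E\diag\rho)\,t=A^\T b .
\end{equation}
By the envelope theorem, $\partial G/\partial\rho_d=-t_d^2$, and the algorithm is
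\[
\nu^{j+1}=\nu^j-h\nabla F(\nu^j),\qquad \partial_dF=\phi(\nu_d)-\rho'(\nu_d)t_d^2 .
\]

We next change coordinates, in the spirit of the mirror descent view of multiplicative parameterizations \cite{W20}. The next lemma shows that $0<\rho'\le C$. With $\nu_\star=1+1/(2\tau)$ we may therefore define
\[
\ell(\nu)=\frac{\phi(\nu)}{\rho'(\nu)},\qquad u(\nu)=\int_\nu^{\nu_\star}\frac{dx}{\rho'(x)},\qquad \omega(u(\nu))=\rho(\nu).
\]
The map $u$ is a decreasing bijection of $\mathbb R$, and $\omega'=-(\rho')^2$. We call gate $d$ \emph{open} if $u_d\le0$.

\begin{lemma}\label{lem:gate}
\begin{itemize}
\item[(a)] We have $e^{-\nu_+/\tau}\le\ell\le Ce^{-c\nu_+/\tau}$, $c\Phi\le\rho\le\Phi$ and $|\rho''|\le Ce^{C|\nu|}\phi$.
\item[(b)] For $u\ge0$, $\omega(u)\le\min\{1-c,\,C/(1+u)\}$. For $u\le0$, $1-\omega(u)\le C/(1+|u|)$. For each fixed $c'>0$, $-u\omega'(u)/\omega(u)\asymp1$ on $u\ge c'$.
\item[(c)] As $\tau\to\infty$, $\ell\to1$ uniformly on any range $|\nu|=o(\tau)$, and $\sup_{\nu\ge0}\ell\le1+o(1)$.
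\end{itemize}
\end{lemma}
\begin{proof}
We have $q=\int_0^1\Phi(\nu-x/\tau)dx$ and $Q=\int_0^12x\Phi(\nu-x/\tau)dx$. Put $a=q/Q$, so that $1\le a\le\Phi(\nu)/\Phi(\nu-1/\tau)$. Differentiation gives
\begin{equation}\label{eq:rhoprime}
\rho'=2aq'-a^2Q'=2a\int_0^1(1-ax)\phi(\nu-x/\tau)\,dx=2a\tau\,\EE[1-az;\,0<z<1].
\end{equation}
Dropping the range $x>1/a$ gives $\rho'\le e^{\nu_+/\tau}\phi$. Since $\EE[az(1-az)]=0$, the last expectation in \eqref{eq:rhoprime} equals $\EE[(1-az)^2;0<z<1]+a(a-1)\PP[z=1]$. Also $\EE(1-az)^2=1-\rho$. Hence
\begin{equation}\label{eq:rholower}
\rho'\ge2a\tau\,\EE[(1-az)^2;\,z>0]=2a\tau(\Phi-\rho).
\end{equation}
This shows $\rho\le\Phi$. Keeping only $z<1/a$ in \eqref{eq:rholower} gives
\[
\rho'/\phi\ge c\int_0^1(1-x)^2e^{\nu x/(a\tau)}dx .
\]
For $\nu\ge0$ we have $a\le C$, so the right side is at least $ce^{c\nu/\tau}$. For $\nu<0$, Mills' inequality and integration by parts give $|\nu|Q\le\int_0^12x\phi(\nu-x/\tau)dx\le2\tau q$. Thus $|\nu|/(a\tau)\le2$ and the right side is at least $c$. This proves the bounds on $\ell$, and integration gives $\rho\ge c\Phi$. The bound on $\rho''$ follows from
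\[
\rho''=2(q'-aQ')^2/Q+2aq''-a^2Q'',
\]
because $a\le Ce^{C|\nu|}$, $Q\ge ce^{-C|\nu|}\phi$, and $|q'|,|Q'|,|q''|,|Q''|\le Ce^{C|\nu|}\phi$.

For (b), we first note that $\rho'\ge c\rho(1-\rho)$. Indeed, for $\nu\le0$ we have $\rho\le\Phi\le C\phi\le C\rho'$. For $\nu\ge0$, \eqref{eq:rholower} gives $1-\rho=(1-\Phi)+(\Phi-\rho)\le C\rho'$. On $u\ge0$ we have $\omega\le\Phi(\nu_\star)\le1-c$, and hence $(1/\omega)'=(\rho'/\rho)^2\ge c$. On $u\le0$ we have $\omega\ge c$, and hence $(1/(1-\omega))'\le-c$. Integrating proves the first two claims. On $u\ge c'$ we have $\rho'\asymp\phi$, $\rho\asymp\phi/(1+|\nu|)$ and $u\asymp1/((1+|\nu|)\phi)$, which proves the third.

For (c), $a\to1$ uniformly on $\nu\ge-o(\tau)$. So \eqref{eq:rhoprime} gives $1/\ell=2\int_0^1(1-x)e^{\nu x/\tau}dx+o(1)$ on $-o(\tau)\le\nu\le C\tau$. For $\nu\ge C\tau$, part (a) gives $\ell\le1$.
\end{proof}

Put $s_0=u(\mu_0/\tau)$, so that $c\le s_0\le C/p_0$. We place iterate $j$ at time $s_0+jh$ and interpolate $\nu$ linearly. All the quantities above become functions of the time $s$. A dot denotes a time derivative, and statements about derivatives hold almost everywhere.

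\begin{lemma}[Equation of motion]\label{lem:motion}
Let $m\ge K$ be any order at which (A1) holds. Let $\Omega$ be the set of $\rho\in[0,1]^D$ with at most $m$ coordinates above $\rho(\nu_\star+1)$. On $\Omega$, the solution $t$ of \eqref{eq:normal} has norm at most $P^C$ and is $P^C$-Lipschitz in $\rho$. If at most $m$ gates are open at an iterate, then until the next iterate $\rho$ stays in $\Omega$, $F$ does not increase, and
\begin{equation}\label{eq:motion}
\dot u_d=\ell_d-t_d^2+e_d,\qquad |e_d|\le\bar e:=hP^C .
\end{equation}
\end{lemma}
\begin{proof}
Take $\rho\in\Omega$, let $J$ be its set of large coordinates, and put $\Psi=(\diag\rho)^{1/2}$ and $H=I+\Psi E\Psi$. Then $x^\T Hx\ge c\|x_{J^c}\|^2+\|A\Psi x\|^2$. By (A1) and $\|A\|^2\le D$,
\[
\|x_J\|\le C\|A\Psi x\|+C\sqrt D\|x_{J^c}\|.
\]
So $H\succeq(c/D)I$, and $(I+E\Psi^2)^{-1}=I-E\Psi H^{-1}\Psi$ has norm at most $CD^2$. This bounds $t$. The Lipschitz bound follows from $t-\tilde t=-(I+E\diag\rho)^{-1}E((\rho-\tilde\rho)\odot\tilde t)$.

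During one step, $\nu_d$ moves by at most $hP^Ce^{C|\nu_d|}\phi(\nu_d)\le1$, so $\rho$ stays in $\Omega$. The logarithmic derivatives of $\phi$ and $\rho'$ are bounded by $Ce^{C|\nu|}$, and $e^{C|\nu|}\phi(\nu)$ is bounded. Hence $\phi(\nu_d)$ and $\rho'(\nu_d)$ change by factors $1+O(hP^C)$, while $t_d^2$ changes by $O(hP^C)$. Since $\dot u_d=\partial_dF(\nu^j)/\rho'(\nu_d(s))$, this proves \eqref{eq:motion}. Finally, $\nabla F$ is $P^C$-Lipschitz along the step, so $\dot F\le-(1-hP^C)\|\nabla F(\nu^j)\|^2\le0$.
\end{proof}

The constant $C_2$ is chosen last, so $\bar e$ is smaller than any prescribed power of $1/P$. While \eqref{eq:motion} holds, we have $-P^Cs\le u_d(s)\le Cs$. The function $U(u)=\int_{-\infty}^u(1-\omega)^2$ then satisfies
\begin{equation}\label{eq:U}
0\le U(u_d)\le Cs,\qquad \frac d{ds}U(u_d)=(1-\rho_d)^2(\ell_d+e_d)-g_d^2 .
\end{equation}
We write $\avg_I$ for the time average over an interval $I$. The next lemma converts an averaged bound into a bound at the end of the interval.

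\begin{lemma}\label{lem:last}
If \eqref{eq:motion} holds up to a time $s\ge2s_0$, then
\[
G(s)\le\|\eta\|^2+\|\zeta_S\|^2+C\big(K+\avg_{[s/2,s]}\|t_S-\beta^*_S\|^2\big).
\]
\end{lemma}
\begin{proof}
Trying $\beta=\rho\odot\beta^*$ in \eqref{eq:ridge} gives $G\le\|\eta\|^2+\|\zeta_S\|^2+(\kappa+2)\sum_{d\in S}(1-\rho_d)\beta_d^{*2}$. Put $x_d=\avg_{[s/2,s]}(t_d-\beta_d^*)^2$. By \eqref{eq:motion},
\[
u_d(s)\le Cs-\tfrac s2(\beta_d^{*2}/2-x_d).
\]
If $\beta_d^{*2}\ge C'+4x_d$ for a large constant $C'$, then $u_d(s)\le-s\beta_d^{*2}/16$, and Lemma~\ref{lem:gate}(b) gives $(1-\rho_d)\beta_d^{*2}\le C$. Otherwise $(1-\rho_d)\beta_d^{*2}\le C'+4x_d$. Summing over $S$ proves the lemma.
\end{proof}

The main difficulty is that all $D$ gates start half open, so the early iterates are dense and (A1) does not apply to them. The following theorem deals with this.

\begin{theorem}[Few gates open]\label{thm:sparse}
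Under the standing assumptions, the conclusions of Lemma~\ref{lem:motion} hold at all times. Moreover, there is a time $s_3\le CP$ such that $\sum_dp_d\le F\le Cn$ for all $s\ge s_3$. Here $C$ does not depend on $C_1$.
\end{theorem}
\begin{remark}
The proof absorbs the slowly closing gates into a matrix that is comparable to a multiple of the identity. It then charges each remaining gate to the noise or to a true coefficient, treating each coefficient at the scale of its own magnitude. The use of scales is inspired by the analysis of orthogonal matching pursuit in \cite{Z11}.
\end{remark}
\begin{proof}
Put $\alpha=e^{-\nu_\star/\tau}/4$ and $T_s=\{d:u_d(s)\le\alpha s\}$. This set is empty at $s_0$ and contains all open gates. Let $s_*\le\infty$ be the first time at which $|T_s|\ge m/2$. Lemma~\ref{lem:motion} applies up to $s_*$, and we work on this interval.

If $u_d>0$, then $\ell_d+e_d\ge2\alpha$ and $t_d^2\le Cg_d^2$. So the derivative of $(u_d)_+$ is at least $2\alpha-Cg_d^2-\mathbf 1\{u_d\le0\}$. Integrating from $u_d(s_0)=s_0$ gives
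\begin{equation}\label{eq:cost}
d\in T_s\quad\Longrightarrow\quad\int_{s_0}^s\big(g_d^2+\mathbf 1\{u_d\le0\}\big)\ge cs .
\end{equation}

\emph{Step 1: removing the dense part.} Define
\[
\bar\omega=\omega(\alpha s),\qquad \Gamma=1+\bar\omega\|A\|^2,\qquad w_d=\frac{\rho_d}{1-\rho_d},\qquad \hat w_d=\min\Big\{w_d,\frac{\bar\omega}{1-\bar\omega}\Big\}.
\]
Since $u_d\le Cs$, Lemma~\ref{lem:gate}(b) gives $\hat w_d\asymp\bar\omega$ for all $d$. It also gives $\bar\omega\le Cp_0$. By (A2), all eigenvalues of $M=I+A\diag(\hat w)A^\T$ are therefore comparable to $\Gamma$.

For $B\subseteq S$, put
\[
x=(w-\hat w)\odot g,\qquad \Delta=x-\beta_B^*,\qquad f=\eta+A\beta^*_{S\setminus B}.
\]
Since $\beta=w\odot g$, we have $Mr=f-A\Delta$. The vector $\Delta$ is supported on $T_s\cup B$, so it is $m$-sparse for $s<s_*$. As $x_dg_d\ge0$ for all $d$,
\[
-\|\Delta\|\|g_B\|\le\langle\Delta,g\rangle=\langle A\Delta,M^{-1}(f-A\Delta)\rangle\le\big(C\|\Delta\|\|f\|-c\|\Delta\|^2\big)/\Gamma .
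\]
Thus $\|\Delta\|\le C(\Gamma\|g_B\|+\|f\|)$. Using $Mr=f-A\Delta$ again, we obtain
\begin{equation}\label{eq:point}
\|r\|^2+\|\Delta\|^2/\Gamma^2\le C\big(\|g_B\|^2+\|f\|^2/\Gamma^2\big).
\end{equation}

\emph{Step 2: early times.} Let $s_1$ be the first time $s\ge s_0$ with $\Gamma\le2$, and put $s_2=2s_1$. Since $\bar\omega\le C/s$, we have $s_2\le CP$. Take $B=B_s=\{d\in S:|\beta_d^*|\ge L\Gamma(s)\}$ for a large constant $L$. This set increases with $s$. For $d\in B$,
\[
(1-\rho_d)|\beta^*_d|\le(1-\rho_d)(|x_d|+|\Delta_d|)\le|g_d|+|\Delta_d|.
\]
So \eqref{eq:point} gives $\sum_{d\in B}(1-\rho_d)^2\le CL^{-2}(\|g_B\|^2+\|f\|^2/\Gamma^2)$. For large $L$, \eqref{eq:U} then yields
\begin{equation}\label{eq:budget}
\sum_{d\in B_s}\frac d{ds}U(u_d)\le-\tfrac12\|g_B\|^2+\|f\|^2/\Gamma^2 .
\end{equation}
We integrate this against $ds/s$ over $[s_0,s_2\wedge s_*]$. Each $d$ belongs to $B_s$ on an interval. By \eqref{eq:U},
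\[
\frac1s\frac d{ds}U(u_d)\ge\frac d{ds}\frac{U(u_d)}s\qquad\text{and}\qquad 0\le\frac{U(u_d)}s\le C .
\]
The left side of \eqref{eq:budget} therefore integrates to at least $-CK$.

Before $s_1$, Lemma~\ref{lem:gate}(b) gives $ds/s\le C|d\Gamma|/\Gamma$. The interval $[s_1,s_2]$ has $ds/s$-measure $\log2$. Hence
\[
\int_{s_0}^{s_2}\frac{ds}{s\Gamma^2}\le C,\qquad
\int_{s_0}^{s_2}\beta_d^{*2}\,\mathbf 1\{\Gamma>|\beta_d^*|/L\}\frac{ds}{s\Gamma^2}\le CL^2 .
\]
So $\|f\|^2/\Gamma^2$ integrates to at most $Cn$. Combining this with \eqref{eq:point} and \eqref{eq:budget},
\begin{equation}\label{eq:J}
\int_{s_0}^{s_2\wedge s_*}\big(\|r\|^2+\|\Delta\|^2/\Gamma^2\big)\frac{ds}s\le Cn .
\end{equation}

A gate has never been open when it first enters $T_s$. By \eqref{eq:cost}, every gate that enters by time $s_2\wedge s_*$ has $\int_{s_0}^{s_2\wedge s_*}g_d^2\,ds/s\ge c$. For any set $J$ of at most $m$ such gates, $\|g_J\|^2\le\kappa\|r\|^2$, so \eqref{eq:J} gives $|J|\le Cn$. For large $C_1$ we have $Cn<m/2$. Hence at most $Cn$ gates have entered, and $s_*>s_2$.

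On $[s_1,s_2]$ we have $\Gamma\le2$, $\|\beta^*_{S\setminus B}\|^2\le CK$ and
\[
t_S-\beta_S^*=((1+\hat w)\odot g)_S+\Delta_S-\beta^*_{S\setminus B}.
\]
So \eqref{eq:J} and Lemma~\ref{lem:last} give $G(s_2)\le Cn$.

\emph{Step 3: later times.} Let $\bar p(s)\le C/s$ be the value of $p$ at $u=\alpha s$. Choose $s_3\in[s_2,CP]$ with $D\bar p(s_3)\le1$. Define
\[
\widetilde F=G+\sum_d(p_d-\bar p)_+,\qquad \widetilde F^*(s)=\max_{[s_2,s]}\widetilde F .
\]
Step 2 gives $\widetilde F(s_2)\le Cn$. An open gate has $p_d-\bar p\ge c$, so both $\|r\|^2$ and the number of open gates are at most $C\widetilde F$. We sum \eqref{eq:cost} over at most $m$ gates, using Step 2 for the times before $s_2$. This gives
\begin{equation}\label{eq:count}
\min\{|T_s|,m\}\le C(n+\widetilde F^*(s)),\qquad s_2\le s\le s_*\wedge s_3 .
\end{equation}

To differentiate $\widetilde F$, use $\dot G=-\sum_dt_d^2\dot\rho_d$, $\dot p_d=\ell_d\dot\rho_d$ and $\dot\rho_d=\omega'(u_d)\dot u_d$. A gate with $p_d>\bar p$ contributes
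\[
-|\omega'(u_d)|(\ell_d-t_d^2)(\ell_d-t_d^2+e_d)+|\dot{\bar p}|\le C\bar e^2+|\dot{\bar p}| .
\]
Any other gate has $\alpha s\le u_d\le Cs$. By Lemma~\ref{lem:gate}(b) it contributes $t_d^2|\omega'(u_d)|\dot u_d\le Cg_d^2|\dot{\bar\omega}|$. Since $\|g\|^2\le\|A\|^2\widetilde F$, we obtain
\[
\frac d{ds}\widetilde F\le C|\dot\Gamma|\widetilde F+|T_s||\dot{\bar p}|+CD\bar e^2 .
\]
We have $\int_{s_2}^\infty(|\dot\Gamma|+|\dot{\bar p}|)\le2$ and $D\bar e^2s_3\le1$. So \eqref{eq:count} and Gronwall's inequality give $\widetilde F^*(s_*\wedge s_3)\le Cn$. For large $C_1$, \eqref{eq:count} now forces $s_*>s_3$. Therefore $F(s_3)\le\widetilde F(s_3)+1\le Cn$.

Whenever $F\le Cn$, at most $2Cn\le m$ gates are open. So Lemma~\ref{lem:motion} applies by induction to all later steps.
\end{proof}

\section{Theoretical guarantees for the iterates}\label{sec:theory}
We first bound the estimation error. No condition on $\beta_{\min}$ is needed for this.

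\begin{theorem}[Convergence to the ground truth]\label{thm:est}
Make the standing assumptions, put $m'=\min\{m,D\}$, and let $\delta\in(0,1)$. With probability at least $1-\delta-e^{-N/8}$, the following hold simultaneously for all $R$ as in \eqref{eq:standing}.
\begin{itemize}
\item[(i)] For any $\tau\ge\tau_0$,
\[
\EE_z\|\hat\beta^R-\beta^*\|^2\le C\Big(K\lambda+\sigma^2\,\frac{m'\log(eD/m')+\log(1/\delta)}N\Big).
\]
\item[(ii)] If $\tau^2\ge\log P$ and $K\lambda\ge C\sigma^2\{K\log(eD/K)+\log(1/\delta)\}/N$, then
\[
\EE_z\|\hat\beta^R-\beta^*\|^2\le CK\lambda,\qquad \Risk(\theta^R,\mu^R)\le\|\epsilon\|^2/N+CK\lambda .
\]
\end{itemize}
\end{theorem}
\begin{remark}
Suppose the hypotheses of \cite[Theorem 2]{JLYL} hold and, in addition, $\|\EE[X^\T X/N]\|$ is bounded. Then (A1) holds at every order and (A2) holds, with probability tending to one. Part (i) gives the bound $O_P(K\lambda+\sigma^2D/N)$ that underlies that theorem, now for the computed estimator.
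\end{remark}

The proof uses two lemmas. Put $\pi_d=1$ for $d\in S$ and $\pi_d=\rho_d$ for $d\notin S$, and write
\[
\Pi=\diag\pi,\qquad \|\Delta\|_\pi^2=\sum_d\Delta_d^2/\pi_d,\qquad Y=\sum_{d\notin S}\rho_d .
\]
Let $\vartheta=2(\kappa-1)$ and $a_0=\max\{1/(2\kappa),1-\vartheta\}$.

\begin{lemma}\label{lem:static}
Suppose (A1) holds at some order $m$ with $K+Y\le(m-1)/(2\kappa)$. Then $\|\Pi^{1/2}E\Pi^{1/2}\|\le\vartheta$. Moreover, $\Err:=\EE_z\|\theta\odot z-\beta^*\|^2$ satisfies
\begin{equation}\label{eq:err}
\frac{a_0}2\Err\le G-\|\eta\|^2+\frac2{a_0}\sum_d\pi_d\zeta_d^2 .
\end{equation}
For any $\tilde\beta$ supported on $S$, put $\Delta=\beta-\tilde\beta$ and $\tilde\zeta=A^\T(b-A\tilde\beta)$. Then
\begin{equation}\label{eq:N}
\|\Delta_S\|^2+\sum_{d\notin S}\rho_dt_d^2=\|\Delta\|_\pi^2\le a_0^{-2}\Big(\|g_S-\tilde\zeta_S\|^2+\sum_{d\notin S}\rho_d\tilde\zeta_d^2\Big).
\end{equation}
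\end{lemma}
\begin{proof}
We use Maurey's sampling argument in the form of Oliveira's transfer principle \cite{O16}. Let $H$ be symmetric, with constant diagonal $H_{11}$, and non-negative on $m$-sparse vectors. Given $x\ne0$, draw $m$ independent signed coordinate vectors of length $\|x\|_1$, each with mean $x$. Their average is $m$-sparse. Taking the expectation of its quadratic form gives
\[
x^\T Hx\ge-H_{11}\|x\|_1^2/(m-1).
\]
Apply this to $H=A^\T A-I/\kappa$ and to $H=\kappa I-A^\T A$. Take $x=\Pi^{1/2}x'$ with $\|x'\|=1$, so that $\|x\|\le1$ and $\|x\|_1^2\le K+Y$. We obtain
\[
-(1-\kappa^{-1})\big(1+\tfrac1{2\kappa}\big)\le x^\T Ex\le(\kappa-1)\big(1+\tfrac1{2\kappa}\big).
\]
This proves the norm bound. It also gives $\Delta^\T E\Delta\ge-(1-a_0)\|\Delta\|_\pi^2$ for every $\Delta$.

With $\Delta=\beta-\beta^*$ we have $\Err=\|\Delta\|^2+\sum_d(\rho_d^{-1}-1)\beta_d^2\ge\|\Delta\|_\pi^2$. Hence
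\[
G-\|\eta\|^2=\Err+\Delta^\T E\Delta-2\langle\zeta,\Delta\rangle\ge a_0\Err-2\Big(\Err\sum_d\pi_d\zeta_d^2\Big)^{1/2},
\]
which implies \eqref{eq:err}. With $\Delta=\beta-\tilde\beta$ we have $A^\T A\Delta=\tilde\zeta-g$, so
\[
a_0\|\Delta\|_\pi^2\le\|\Delta\|_\pi^2+\Delta^\T E\Delta=\|A\Delta\|^2+\sum_{d\notin S}g_d\Delta_d=\langle\Delta,\tilde\zeta\rangle-\langle\Delta_S,g_S\rangle .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:N}.
\end{proof}

By Theorem~\ref{thm:sparse}, Lemma~\ref{lem:static} applies at all times $s\ge s_3$ when $C_1$ is large. The second lemma will show that gates opened by mistake close again.

\begin{lemma}\label{lem:lyap}
Fix a constant $W\ge1$. Let $C_3$ be large enough, and put $\bar s=P^{C_3}$ and $I=[s_3,\bar s]$. Then $|\nu_d|\le C\sqrt{C_3\log P}$ on $I$. If $\ell_-$ and $\ell_+$ are the smallest and largest values of the $\ell_d$ on $I$, then
\begin{equation}\label{eq:lyap}
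\avg_I\Big[W\|g_S\|^2-W\ell_+\sum_{d\in S}(1-\rho_d)^2+\ell_-Y-\sum_{d\notin S}\rho_dt_d^2\Big]\le P^{-C_3/2}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:gate}(a) gives $|u(\nu)|\ge ce^{\nu^2/4}$ for $|\nu|\ge C$. Since $|u_d|\le P^C\bar s$, the first claim follows. Define
\[
\mathcal L=W\sum_{d\in S}U(u_d)-\sum_{d\notin S}\int_0^{u_d}\omega .
\]
By \eqref{eq:motion} and \eqref{eq:U}, the bracket in \eqref{eq:lyap} is at most $-\dot{\mathcal L}+WD\bar e$. We have $\mathcal L(s_3)\le WP^C$, and Lemma~\ref{lem:gate}(b) gives $\mathcal L(\bar s)\ge-CD\log\bar s$. Integrating over $I$ proves \eqref{eq:lyap}.
\end{proof}

By Lemma~\ref{lem:gate}(a), it follows that
\begin{equation}\label{eq:Lambda}
\ell_+\le C,\qquad \ell_-\ge1/\Lambda,\qquad\text{where}\quad \Lambda=\exp\big(C\sqrt{C_3\log P}/\tau\big)\le P^{C\sqrt{C_3}} .
\end{equation}
In the next two proofs we take $W=2+2a_0^{-2}$.

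\begin{proof}[Proof of Theorem~\ref{thm:est}]
Put $v=\sigma^2/(N\lambda)$, and let $Z_k$ be the sum of the $k$ largest $\zeta_d^2$. For $|J|=k\le m'$, the variable $\|\zeta_J\|^2/(\kappa v)$ is dominated by a chi-square variable with $k$ degrees of freedom. A union bound gives, with probability at least $1-\delta$,
\[
Z_k\le Cv\{k\log(eD/k)+\log(1/\delta)\}\qquad\text{for }k\in\{K,m'\}.
\]
We apply \eqref{eq:N} with $\tilde\beta=\beta^*$, and we note that $t_S-\beta_S^*=\Delta_S+g_S$.

(i) After time $s_3$ we have $\sum_d\pi_d\le m'$, so $\sum_d\pi_d\zeta_d^2\le Z_{m'}$. Let $s\ge2s_3$. By \eqref{eq:U}, $\avg_{[s/2,s]}\|g_S\|^2\le CK$. Then \eqref{eq:N} and Lemma~\ref{lem:last} give $G(s)-\|\eta\|^2\le C(K+Z_{m'})$. Now \eqref{eq:err} gives $\Err\le C(K+Z_{m'})$, which is the claim.

(ii) Here $\Lambda\le C$. The condition on $\lambda$ gives $Z_K\le c_1K$, where the constant $c_1$ is as small as we wish. Hence
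\[
\sum_d\pi_d\zeta_d^2\le Z_K+\frac{Z_K}K\sum_d\pi_d\le c_1(2K+Y).
\]
So \eqref{eq:N} gives $\|\Delta\|_\pi^2\le2a_0^{-2}(\|g_S\|^2+c_1(2K+Y))$. For small $c_1$, inserting this in \eqref{eq:lyap} yields
\[
\avg_I\big(\|g_S\|^2+Y+\|\Delta\|_\pi^2\big)\le CK .
\]
Choose $s'\in[\bar s/2,\bar s]$ with $Y(s')\le CK$. The interval $[s'/2,s']$ covers at least a quarter of $I$, so Lemma~\ref{lem:last} gives $G(s')\le\|\eta\|^2+CK$. Since $p_d\le C\rho_d$, also $F(s')\le\|\eta\|^2+CK$. This bound persists because $F$ does not increase. At every later time, \eqref{eq:err} with $c_1\le a_0/2$ gives
\[
\tfrac{a_0}2\Err\le G-\|\eta\|^2+2K+Y\le F-\|\eta\|^2+2K\le CK.\qedhere
\]
\end{proof}

Let $\beta^\circ$ be the oracle estimator, that is, the least squares estimator supported on $S$.

\begin{theorem}[Support recovery]\label{thm:supp}
Make the standing assumptions, let $\delta\in(0,1)$, and suppose
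\begin{equation}\label{eq:betamin}
\lambda\ge Ce^{C\sqrt{\log P}/\tau}\,\frac{\sigma^2\log(eD/\delta)}N,\qquad \beta_{\min}\ge C\sqrt\lambda .
\end{equation}
With probability at least $1-\delta-e^{-N/8}$, every $R$ as in \eqref{eq:standing} satisfies
\[
\{d:\mu_d^R>0\}=S,\qquad
\PP_z[\supp\hat\beta^R\ne S]+\frac1\lambda\EE_z\|\hat\beta^R-\beta^\circ\|^2\le\frac{P^{C_2-1}}{Rh}\le\frac1P .
\]
On the same event, $\Risk(\theta^R,\mu^R)\to\inf\Risk$ as $R\to\infty$.
\end{theorem}
\begin{remark}
The exponential factor in \eqref{eq:betamin} is bounded when $\tau^2\ge\log P$. For a fixed $\tau$, such as the value $1/2$ used in \cite{JLYL}, it is $P^{o(1)}$.
\end{remark}
\begin{proof}
Put $\zeta^\circ=A^\T(b-A\beta^\circ)$, $z_\circ=\|\zeta^\circ\|_\infty$ and $b_\circ=\min_{d\in S}|\beta_d^\circ|$. Then $\zeta_S^\circ=0$. The coordinates of $\zeta^\circ$ and of $\beta^\circ-\beta^*$ are centered Gaussian with variance at most $\kappa v$. So with probability at least $1-\delta$ we have $z_\circ^2\le c/\Lambda$ and $b_\circ\ge C$, with $c$ as small and $C$ as large as we wish.

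\emph{The iterates come close to the oracle.} At $\rho=\mathbf 1_S$, the solution of \eqref{eq:normal} is $t^\circ=\beta^\circ+\zeta^\circ$. In general $t=t^\circ-E\Delta$, where $\Delta=\beta-\beta^\circ$. Hence $(1-\rho_d)\beta_d^\circ=g_d+(1-\rho_d)(E\Delta)_d$ for $d\in S$. Lemma~\ref{lem:static} gives $\|(E\Delta)_S\|\le\vartheta\|\Delta\|_\pi$, and therefore
\begin{equation}\label{eq:two}
\sum_{d\in S}(1-\rho_d)^2\le\frac{(\|g_S\|+\vartheta\|\Delta\|_\pi)^2}{b_\circ^2},\qquad
\sum_{d\notin S}\rho_dt_d^2\le\|\Delta\|_\pi^2\le\frac{\|g_S\|^2+z_\circ^2Y}{a_0^2}.
\end{equation}
For large $b_\circ$, the two subtracted terms in \eqref{eq:lyap} add up to at most $\|g_S\|^2+2\|\Delta\|_\pi^2$. So the bracket in \eqref{eq:lyap} is at least $\|g_S\|^2+Y/(2\Lambda)$. By \eqref{eq:two} and \eqref{eq:Lambda}, for large $C_3$ there is a time in $I$ at which
\[
\|\rho-\mathbf 1_S\|^2\le C(\|g_S\|^2+Y)\le C\Lambda P^{-C_3/2}<P^{-C_3/4}.
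\]

\emph{They stay close.} Suppose that $\|\rho-\mathbf 1_S\|^2\le P^{-C_3/4}$. For large $C_3$, Lemma~\ref{lem:motion} gives $|t_d^2-t_d^{\circ2}|\le1/P$. Also, the gates in $S$ are open, and the others have $\nu_d<0$ and thus $\ell_d\ge1$. Hence
\begin{equation}\label{eq:drift}
\dot u_d\ge1-z_\circ^2-\frac2P\ge c\quad(d\notin S),\qquad
\dot u_d\le\sup_{\nu\ge0}\ell(\nu)-b_\circ^2+\frac2P\le-c\quad(d\in S).
\end{equation}
Every coordinate of $\rho$ then moves towards $\mathbf 1_S$, so \eqref{eq:drift} holds at all later times. Lemma~\ref{lem:gate}(b) gives $\|\rho-\mathbf 1_S\|_\infty\le C/(s-\bar s)$. The stated bound follows from Lemma~\ref{lem:motion} and
\begin{gather*}
\EE_z\|\theta\odot z-\beta^\circ\|^2=\|\rho\odot t-\mathbf 1_S\odot t^\circ\|^2+\sum_d\rho_d(1-\rho_d)t_d^2,\\
\PP_z[\supp(\theta\odot z)\ne S]\le\sum_{d\in S}(1-p_d)+\sum_{d\notin S}p_d\le C\|\rho-\mathbf 1_S\|_1 .
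\end{gather*}
The second line uses that $t_d\ne0$, and hence $\theta_d\neq0$, for $d\in S$.

\emph{The limit is optimal.} Put $L_0(x)=\|b-Ax\|^2+\|x\|_0$. We have $F\to L_0(\beta^\circ)$, while $\Risk/\lambda\ge\EE_zL_0(\theta\odot z)\ge\min L_0$ everywhere. A minimizer $x$ of $L_0$ has $\|x\|_0\le n$, so (A1) applies to $x-\beta^\circ$. Therefore
\[
L_0(x)-L_0(\beta^\circ)\ge\sum_{d\in\supp x\setminus S}\Big(\frac{x_d^2}\kappa-2z_\circ|x_d|+1\Big)+\sum_{d\in S\setminus\supp x}\Big(\frac{b_\circ^2}\kappa-1\Big)\ge0,
\]
because $\kappa z_\circ^2\le1$ and $b_\circ^2\ge\kappa$.
\end{proof}

For fixed $\tau$, the exponential factor in Theorem~\ref{thm:supp} is necessary up to the constant in its exponent. With a smaller penalty, a false gate can stay open forever.

\begin{proposition}\label{prop:trap}
Fix $\tau$, and let $\mu_0=1/2$ and $N=D=K+1\to\infty$. Let the first $K$ columns of $X/\sqrt N$ be orthonormal, each with inner product $1/(2\sqrt K)$ with the last column. Let $\beta^*=B\sqrt\lambda\,(1,\dots,1,0)$ for any sufficiently large constant $B$. If $h\le P^{-C_2}$ and
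\[
\log D\le N\lambda/\sigma^2\le e^{c\sqrt{\log D}/\tau},
\]
then, with probability tending to one, $\mu_D^R\to+\infty$ as $R\to\infty$.
\end{proposition}
\begin{proof}
Since $\|E\|=1/2$, (A1) holds at all orders with $\kappa=2$, and (A2) holds with $\chi=3$. So \eqref{eq:motion} always holds. Put $\xi=\zeta_D-\sum_{d\le K}\zeta_d/(2\sqrt K)\sim\mathcal N(0,3v/4)$. With probability tending to one, $|\xi|\le1$ and $\|\zeta\|_\infty\le2$. For $d\le K$, equation \eqref{eq:normal} gives
\[
t_d=B+\zeta_d-\frac{\rho_Dt_D}{2\sqrt K},\qquad
\Big(1-\frac{\rho_D}{4K}\sum_{i\le K}\rho_i\Big)t_D=\xi+\frac1{2\sqrt K}\sum_{i\le K}(1-\rho_i)(B+\zeta_i).
\]
The factor multiplying $t_D$ on the left lies in $[3/4,1]$. Hence $B/2\le t_d\le2B$ and $-C\le\dot u_d\le-1$ for $d\le K$, where constants may now depend on $B$.

During an initial interval of constant length, these $K$ gates have $1-\rho_d\ge c$. On that interval $t_D^2\ge cK$, so $u_D$ reaches $-2c'K$ for some $c'>0$. As $\dot u_D\le C$, we then have $u_D<-c'K$ until time $K^{3/4}$. From that time on, $1-\rho_d\le CK^{-3/4}$ for $d\le K$, so $|t_D|\ge|\xi|-CK^{-1/4}$.

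While $u_D\le-c'K$, the bound $|u(\nu)|\le Ce^{\nu^2/2}$ gives $\nu_D\ge\sqrt{\log K}$. If the constant $c$ in the statement is small, Lemma~\ref{lem:gate}(a) then gives $\ell_D+\bar e=o(v)$. Also $K^{-1/2}=o(v)$. So, with probability tending to one, $\dot u_D\le-\xi^2/2$ at all later times.
\end{proof}

We turn to random designs, independent of the noise. Let $X=\Xi\Sigma^{1/2}$, where $\Xi$ has independent centered entries with unit variance and bounded sub-Gaussian norm. Assume that the eigenvalues of $\Sigma$ are bounded above and away from zero. Constants may depend on these bounds. This class contains the Gaussian, Bernoulli and Toeplitz designs simulated in \cite{JLYL}. Rescaling the columns only rescales $\theta$ and leaves the gates unchanged, so the results above apply.

\begin{corollary}\label{cor:random}
For these designs, let $h$ and $R$ be as in \eqref{eq:standing}.
\begin{itemize}
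\item[(i)] Let $\sigma$ be fixed and $\tau\ge\tau_0$. If $K\lambda\to0$, and either $D/N\to0$ or $N\lambda/\log(eD)\to\infty$, then $\|\hat\beta^R-\beta^*\|\to0$ in probability.
\item[(ii)] Let $\tau^2\ge\log P$, $N\ge CK\log(eD/K)$ and $\lambda=C\sigma^2\log(eD/K)/N$. With probability at least $1-(eD/K)^{-K}-Ce^{-cN}$,
\[
\EE_z\|\hat\beta^R-\beta^*\|^2\le C\sigma^2K\log(eD/K)/N .
\]
\item[(iii)] Let $\tau^2\ge\log P$, $\lambda=C\sigma^2\log(eD)/N$ and
\[
N\ge C\big\{K\log(eD/K)+\sigma^2\log(eD)/\beta_{\min}^2\big\}.
\]
Then the conclusions of Theorem~\ref{thm:supp} hold with probability at least $1-(eD)^{-1}-Ce^{-cN}$.
\end{itemize}
\end{corollary}
\begin{proof}
We use \cite[Theorem 5.39]{V12}: an $n_1\times n_2$ matrix with independent isotropic sub-Gaussian rows has all its singular values within $C\sqrt{n_2}+x$ of $\sqrt{n_1}$, with probability at least $1-2e^{-cx^2}$.

Apply this with $x=\sqrt N/4$ to $X_J\Sigma_{JJ}^{-1/2}$ for all $|J|=m'$. A union bound gives (A1) with probability at least $1-2e^{-cN}$, provided that $m'\log(eD/m')\le cN$. In particular, the column norms are comparable to $\sqrt N$. Applied to $\Xi^\T$, the same result shows that all eigenvalues of $I+\Xi\Xi^\T/N$ are comparable to $1+D/N$. Since $AA^\T$ lies between two constant multiples of $\Xi\Xi^\T/N$ and $p_0\le1$, (A2) follows.

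In (i) we have $m\asymp1/\lambda$, so $m'\log(eD/m')=o(N)$ in both cases. Apply Theorem~\ref{thm:est}(i) with $\delta=e^{-\sqrt N}$. In (ii) and (iii), large enough constants give $m'\log(eD/m')\le m\log(eD/K)\le cN$. Apply Theorem~\ref{thm:est}(ii) and Theorem~\ref{thm:supp}.
\end{proof}

Finally, lowering the penalty once during the run gives the sharp constant.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $X$ have independent standard Gaussian entries, with $D\to\infty$ and $K\log(eD/K)/N\to0$. Fix $\varepsilon\in(0,1)$, put $\lambda=2(1+\varepsilon/2)^2\sigma^2\log D/N$, and let $\tau^2/\log P\to\infty$. Suppose
\[
\beta_{\min}\ge(1+\varepsilon)\,\sigma\,\frac{\sqrt{2\log D}+\sqrt{2\log K}}{\sqrt N}.
\]
Take $h=\gamma\lambda/\tau^2\le P^{-C_\varepsilon}$, with $C_\varepsilon$ large enough. Run $\lceil P^{C_2}/h\rceil$ epochs with penalty $C\lambda$, and then at least $P^{C_\varepsilon}/h$ epochs with penalty $\lambda$. With probability tending to one, the output satisfies $\supp\hat\beta=\{d:\mu_d>0\}=S$.
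\end{theorem}
\begin{proof}
Normalizing the columns changes the coefficients by factors $1+o(1)$. All events below have probability tending to one. As in Corollary~\ref{cor:random}, Theorem~\ref{thm:est}(ii) applies to the first stage with $\delta=1/D$. Lowering the penalty lowers the risk. So the second stage starts, in its own units, with $F\le\|\eta\|^2+CK$ and $|u_d|\le P^C$. We start its clock at $s_3=P^C$.

Let $\mathcal P_J$ be the projection onto the span of the columns in $J$. A chi-square variable with $k$ degrees of freedom exceeds $kx$, for $x>1$, with probability at most $(xe^{1-x})^{k/2}$. Take $x=(2+\varepsilon)\log D$ and use a union bound over all non-empty $J$. This gives
\[
\|\mathcal P_J\eta\|^2\le|J|/(1+\varepsilon/2)\qquad\text{for all }J.
\]
Apply this to $J=S\cup\supp z$ and average over $z$:
\[
F\ge\|\eta\|^2-\frac{K+\sum_dp_d}{1+\varepsilon/2}+\sum_dp_d .
\]
Thus $\sum_dp_d\le CK/\varepsilon$ whenever $F\le\|\eta\|^2+CK$.

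Now let $m$ be a large constant multiple of $K/\varepsilon$. The singular value bound used in Corollary~\ref{cor:random}, with a deviation parameter of order $o(\sqrt N)$, gives (A1) at this order with $\kappa=1+o(1)$. By induction, Lemmas~\ref{lem:motion} and \ref{lem:static} apply throughout the second stage, with $\vartheta=o(1)$ and $a_0=1-o(1)$. The proof of Lemma~\ref{lem:lyap} used only \eqref{eq:motion}, $s_3\le P^C$ and $-P^Cs\le u_d\le Cs$, so that lemma also applies. By Lemma~\ref{lem:gate}(c), $\ell_\pm=1+o(1)$ and $\sup_{\nu\ge0}\ell\le1+o(1)$.

Gaussian tail bounds give
\[
z_\circ\le\sqrt{2v\log D}=\frac1{1+\varepsilon/2},\qquad
\|\beta^\circ-\beta^*\|_\infty\le\sqrt{\kappa v}\,\big(\sqrt{2\log K}+(\log D)^{1/4}\big).
\]
Hence $b_\circ\ge(1+\varepsilon-o(1))/(1+\varepsilon/2)$. By \eqref{eq:two}, the bracket in \eqref{eq:lyap} is at least
\[
\big(W(1-b_\circ^{-2})-1-o(1)\big)\|g_S\|^2+\big(1-z_\circ^2-o(1)\big)Y .
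\]
For $W=C/\varepsilon$ this is at least $c\varepsilon(\|g_S\|^2+Y)$. So, for $C_3$ large depending on $\varepsilon$, we have $\|\rho-\mathbf 1_S\|^2<P^{-C_3/4}$ at some time in $I$. The inequalities \eqref{eq:drift} hold with $c\varepsilon$ in place of $c$. The proof of Theorem~\ref{thm:supp} then applies from \eqref{eq:drift} onwards.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BP} L.~S. Barth and P.~von Petersenn. Probabilistic and nonlinear compressive sensing. arXiv:2509.15060.
\bibitem{BNST} C.~Butucea, M.~Ndaoud, N.~Stepanova and A.~Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 2018.
\bibitem{CMR} H.-H. Chou, J.~Maly and H.~Rauhut. More is less: inducing sparsity via overparameterization. arXiv:2112.11027.
\bibitem{JLYL} S.~Jana, H.~Li, Y.~Yamada and O.~Lindenbaum. Support recovery with Projected Stochastic Gates: theory and application for linear models. \emph{Signal Processing}, 2023. arXiv:2110.15960.
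\bibitem{JJ} P.~Ji and J.~Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Ann. Statist.}, 2012.
\bibitem{LWK} C.~Louizos, M.~Welling and D.~Kingma. Learning sparse neural networks through $L_0$ regularization. \emph{ICLR}, 2018.
\bibitem{NT} M.~Ndaoud and A.~Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2020.
\bibitem{O16} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{RWY} G.~Raskutti, M.~Wainwright and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{RTZ} S.~Roy, A.~Tewari and Z.~Zhu. High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.
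\bibitem{VKR} T.~Va\v{s}kevi\v{c}ius, V.~Kanade and P.~Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019.
\bibitem{V12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{W20} B.~Woodworth et al. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{YLNK} Y.~Yamada, O.~Lindenbaum, S.~Negahban and Y.~Kluger. Feature selection using stochastic gates. \emph{ICML}, 2020.
\bibitem{YHYQZ} M.~Yin, N.~Ho, B.~Yan, X.~Qian and M.~Zhou. Probabilistic best subset selection via gradient-based optimization. arXiv:2006.06448.
\bibitem{Z10} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 2010.
\bibitem{ZZ} C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 2012.
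\bibitem{Z11} T.~Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{ZYH} P.~Zhao, Y.~Yang and Q.-C. He. High-dimensional linear regression via implicit regularization. arXiv:1903.09367.
\end{thebibliography}
\end{document}
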